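# A law of the iterated logarithm for the growth of uniformly quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformly convex functions grow at least quadratically, whatever their modulus. This paper determines how slowly a uniformly *quasiconvex* function $f$ on $\mathbb R^n$ can grow when nothing is assumed about its modulus $\phi$. For $n=1$, linear growth is possible. For $n\ge2$, we show that (i) along every line, $\limsup f(z)\log\log\|z\|/\|z\|^2\ge\frac12\sup_{t>0}\phi(t)/t^2$; (ii) a convex, real-analytic function attains equality; and (iii) the growth bounds that are possible on a line, for functions bounded below, are exactly those that are superlinear and pass an integral test of Kolmogorov–Petrovsky type. We also show that a modulus of degree $q<2$ exists only on one-dimensional sets, and we draw consequences for the high-order proximal-point algorithm (HiPPA).

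**Keywords.** uniformly quasiconvex functions, supercoercivity, law of the iterated logarithm, Holditch's theorem, high-order proximal method

**MSC codes.** 26B25, 52A10, 60G42, 90C26

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be closed and convex. The problem $\min_{z\in C}f(z)$ can be approached by the high-order proximal-point algorithm
$$
z^{k+1}\in\operatorname*{argmin}_{z\in C}\Big(f(z)+\frac1{p\gamma_k}\|z-z^k\|^p\Big),\tag{HiPPA}
$$
where $p>1$ and $0<\gamma_{\min}\le\gamma_k\le\gamma_{\max}$. Ahookhosh, Iusem, Kabgani and Lara [1] proved that the iterates converge to the global minimizer if $f$ is lower semicontinuous (lsc), coercive and *uniformly quasiconvex*. The last property goes back to [13, 15] and means that
$$
f(\lambda z_1+(1-\lambda)z_2)+\lambda(1-\lambda)\phi(\|z_1-z_2\|)\le\max\{f(z_1),f(z_2)\}\tag{1.1}
$$
for all $z_1,z_2\in C$ and $\lambda\in[0,1]$. The *modulus* $\phi:[0,\infty)\to[0,\infty]$ is nondecreasing and vanishes only at $0$.

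The global rates in [1] require $\phi(t)\ge\rho t^q$ on all of $[0,\infty)$, for some $q\ge2$. For uniformly convex functions, quadratic behavior at infinity is automatic: their best modulus divided by $t^2$ is nondecreasing, and they are $2$-supercoercive [16, Section 3.5]. In the quasiconvex setting, superlinear growth has instead been derived from hypotheses on $\phi$. Lara [10, Theorem 1] proved $2$-supercoercivity for quadratic $\phi$, and the optimal quadratic growth constant is now known [6, 11]. In [1, Theorem 3.18], $m$-supercoercivity is proved for moduli that grow at least like $t^m$. For an arbitrary modulus, the best bound we know of is due to Grelier and Raja [5, Section 2]: a uniformly quasiconvex function that is bounded below grows at least linearly.

This cannot be improved on $\mathbb R$, where $|x|$ satisfies (1.1) with $\phi(t)=t$. In higher dimensions, however, the functions $\|z\|^q$ with $q<2$ are uniformly quasiconvex only on bounded sets. We therefore ask:

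> *How slowly can a uniformly quasiconvex function on $\mathbb R^n$, $n\ge2$, grow? In particular, must it grow quadratically along a line?*

The answer is that quadratic growth along a line can fail, but only by an iterated logarithm.

### 1.1. Contribution

There are three groups of results, all for $n\ge2$.

**(i) Growth for an arbitrary modulus.** For every point $z_0$ and unit vector $u$,
$$
\limsup_{|s|\to\infty}\frac{f(z_0+su)\log\log|s|}{s^2}\ \ge\ \frac12\,\sup_{t>0}\frac{\phi(t)}{t^2}
$$
(Theorem 3.5). If $f$ is bounded below, it is supercoercive (Corollary 3.3), and the same bound holds on every ray from $z_0$ with at most one exception. No continuity is assumed.

**(ii) Sharpness and characterization.** The constant $\frac12$ is attained (Theorem 4.2). Theorem 4.4 describes all monotone growth bounds that are possible on a line. It also determines which coercive convex functions of one variable with a unique minimizer extend to uniformly quasiconvex functions that are bounded below. For example, $|x|^q$ has such an extension if and only if $q\ge2$.

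**(iii) Consequences for HiPPA.** The regime $q\in(1,2)$ of [1] occurs only when $C$ lies in a line (Corollary 5.1). For convex, uniformly quasiconvex objectives, HiPPA comes within unit distance of the minimizer in $o(\|z^0\|)$ steps, and this bound is optimal (Theorem 5.2).

Several ideas are borrowed. Lemma 3.1 is an inequality version of Holditch's theorem on sliding chords [8]. Passing repeatedly to midpoints of chords underlies the Kohn–Serfaty game for motion by curvature [9]. The integral test is modeled on that of Kolmogorov and Petrovsky [12], and our examples use the mixtures of exponentials of Robbins and Siegmund [14]. A different extension problem, in which quasiconvexity and continuity properties are preserved, is studied in [2]. To our knowledge, the link between (1.1) and the iterated logarithm is new. We know [15] only through later accounts.

### 1.2. Organization

Section 2 fixes notation and lists the classical tools. Section 3 proves the lower bounds on growth, and Section 4 constructs functions that match them. Section 5 treats HiPPA, and Section 6 concludes.

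## 2. Preliminaries and notation

The norm is Euclidean, and $|D|$ is the area of a planar set $D$. A function is *supercoercive* if $f(z)/\|z\|\to\infty$ as $\|z\|\to\infty$, and *$m$-supercoercive* if $\liminf f(z)/\|z\|^m>0$. We put
$$
\sigma(\phi):=\sup_{t>0}\phi(t)/t^2\in(0,\infty].
$$

All objective functions are real-valued. If $f$ satisfies (1.1), its sublevel sets are convex, and its maximum over a polytope is attained at a vertex. When $C=\mathbb R^n$, it follows that $f$ is bounded above on bounded sets. Also, $\phi(t)<\infty$ whenever $C$ contains a segment of length $t$. Apart from quasiconvexity, Section 3 uses only the implication
$$
\|z_1-z_2\|\ge t\ \Longrightarrow\ f\Big(\frac{z_1+z_2}2\Big)\le\max\{f(z_1),f(z_2)\}-\frac{\phi(t)}4.\tag{2.1}
$$

**Fact 2.1 (Random walks and supermartingales [3, 7]).** Let $S_k$ be the simple symmetric random walk on $\mathbb Z$ with $S_0=0$.

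**(a)** Almost surely, $S_k=0$ infinitely often, and $\limsup|S_k|/\sqrt{2k\log\log k}=1$.

**(b)** For $r,N>0$, we have $\mathbb P(\max_{k\le N}|S_k|\ge r)\le2e^{-r^2/(2N)}$.

**(c)** A nonnegative supermartingale starting at a finite constant has almost surely bounded paths.

**Fact 2.2 (Area formula [4]).** If $P:\mathbb R^2\to\mathbb R^2$ is Lipschitz and $T$ is measurable, then
$$
\int_T|\det DP|=\int_{\mathbb R^2}\#\big(T\cap P^{-1}(z)\big)\,dz.
$$

**Definition 2.3 (Integral test).** A nondecreasing function $G:[1,\infty)\to(0,\infty)$ *satisfies* (KP) if
$$
\int_1^\infty\exp\Big(-\frac{c\,r^2}{G(r)}\Big)\frac{dr}r=\infty\qquad\text{for some }c>0.\tag{KP}
$$

For $r\in[2^j,2^{j+1}]$ we have $4^j/G(2^{j+1})\le r^2/G(r)\le4^{j+1}/G(2^j)$. Hence (KP) is equivalent to
$$
\sum_{j\ge0}\exp\big(-c\,4^j/G(2^j)\big)=\infty\qquad\text{for some }c>0.\tag{2.2}
$$
A function $g$ on $\mathbb R$ is said to satisfy (KP) if $G(r):=\max\{g(r),g(-r)\}$ does.

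## 3. Uniform quasiconvexity: Lower bounds on growth

We first bound the areas of sublevel sets, which controls $f$ on triangles. We then use a random walk to control $f$ on a line.

### 3.1. Areas and supercoercivity

A *chord* of a convex body is a segment joining two distinct boundary points.

**Lemma 3.1 (Midpoints of short chords).** *Let $K\subset\mathbb R^2$ be compact and convex with nonempty interior. Let $M_t$ be the set of midpoints of its chords of length at most $t$. Then $|M_t|\le\pi t^2/4$, and each interior point of $K$ outside $M_t$ is the midpoint of a chord longer than $t$.*

*Proof.* Let $c$ be a periodic arclength parametrization of $\partial K$, of period $L$. Set
$$
P(s,s')=\tfrac12\big(c(s)+c(s')\big),\qquad Q(s,s')=\tfrac12\big(c(s)-c(s')\big),
$$
and let $T=\{(s,s')\in[0,L)^2:0<\|Q(s,s')\|\le t/2\}$. Almost everywhere,
$$
|\det DP|=|\det DQ|=\tfrac14|\det(c'(s),c'(s'))|.
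$$
By symmetry, each point of $M_t=P(T)$ has at least two preimages in $T$ under $P$.

Almost every $v$ has at most two preimages in $T$ under $Q$. To see this, discard the countably many directions of segments contained in $\partial K$. For the remaining $v$, the preimages correspond to lines parallel to $v$ that meet $K$ in a segment of length $2\|v\|$. The length of parallel sections is a concave function of the offset, so it takes each nonmaximal value at most twice. The maximal value excludes one length in each direction, which gives a null set. Fact 2.2 now yields
$$
2|M_t|\le\int_T|\det DP|=\int_T|\det DQ|\le2\pi(t/2)^2.
$$

Finally, let $r(\vartheta)$ be the radial function of $K$ about an interior point. The continuous function $r(\vartheta)-r(\vartheta+\pi)$ changes sign under $\vartheta\mapsto\vartheta+\pi$, so it has a zero. Thus every interior point is the midpoint of some chord. ∎

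**Theorem 3.2 (Area of sublevel sets).** *Let $f$ be uniformly quasiconvex with modulus $\phi$ on a bounded planar convex set $D$, and let $A(\alpha)=|\{z\in D:f(z)\le\alpha\}|$. For $\alpha\le\beta$ and each $t>0$ with $\phi(t)<\infty$,*
$$
A(\beta)-A(\alpha)\le\pi t^2\Big(\frac{\beta-\alpha}{\phi(t)}+\frac14\Big).\tag{3.1}
$$

*Proof.* Let $\delta=\phi(t)/4$. We claim that $A(\beta)-A(\beta-\delta)\le\pi t^2/4$ for every $\beta$. We may assume $A(\beta)>0$. Let $K$ be the closure of the convex set $\{f\le\beta\}$, so that $f\le\beta$ on $\operatorname{int}K$. By Lemma 3.1, each $z\in\operatorname{int}K\setminus M_t$ is the midpoint of a segment of length $t$ contained in $\operatorname{int}K$. By (2.1), $f(z)\le\beta-\delta$, which proves the claim. Applying it $\lceil(\beta-\alpha)/\delta\rceil$ times gives (3.1). ∎

The constant $\pi$ is optimal, as $f=\|\cdot\|^2$, $\phi(t)=t^2$ and $t\downarrow0$ show.

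**Corollary 3.3 (Automatic supercoercivity).** *Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be uniformly quasiconvex and bounded below. Then:*

**(a)** *$f$ is supercoercive;*

**(b)** *if $u,v$ are linearly independent, then $\liminf_{r\to\infty}\max\{f(ru),f(rv)\}/r^2>0$.*

*Proof.* Apply (3.1) with $t=1$ and $\alpha=\inf f-1$. This gives constants $c,c'>0$ such that every triangle $D$ with vertices $z_1,z_2,z_3$ satisfies
$$
\max_if(z_i)\ge c|D|-c'.
$$
**(a)** Fix $w>0$. Take the vertices $z$ and $\pm wv$, where $v$ is a unit vector orthogonal to $z$. The area is $w\|z\|$, and $f$ is bounded above on the ball of radius $w$. Hence $\liminf f(z)/\|z\|\ge cw$, and $w$ is arbitrary.

**(b)** Take the vertices $0$, $ru$ and $rv$. ∎

### 3.2. Growth along lines

The idea of the next lemma is that the height of the sublevel sets above a line is a supermartingale along a random walk on that line. The height tends to infinity with the level, so the walk cannot stay inside the sublevel sets forever.

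**Lemma 3.4 (Key random walk estimate).** *Let $n\ge2$, let $f:\mathbb R^n\to\mathbb R$ be uniformly quasiconvex with modulus $\phi$, and let $u$ be a unit vector. Fix $t>0$, and put $\delta=\phi(t)/4$ and $X_k=tS_k/2$. Then, almost surely,*
$$
\sup_{k\ge0}\,(F_k-k\delta)=\infty,\qquad\text{where }F_k:=\max_\pm f\big((X_k\pm t/2)u\big).
$$

*Proof.* Fix $\alpha\ge f(0)$ and a unit vector $v\perp u$. The function $f$ is unbounded above on $\mathbb Rv$, because by (2.1) a finite supremum $M$ would satisfy $M\le M-\delta$. After replacing $v$ by $-v$ if necessary, we have $f(y_0v)>\alpha$ for some $y_0>0$.

Whenever $f(su)\le\alpha+k\delta$, define
$$
h_k(s)=\sup\{y\ge0:f(su+yv)\le\alpha+k\delta\}\in[0,\infty].
$$
Quasiconvexity gives $h_0(0)\le y_0$. Since $f$ is finite everywhere, $h_k(0)\to\infty$.

Any two points $(s\pm t/2)u+y_\pm v$ are at distance at least $t$. So if both values $h_{k+1}(s\pm t/2)$ are defined, (2.1) shows that $h_k(s)$ is defined and that
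$$
h_k(s)\ge\tfrac12h_{k+1}(s+t/2)+\tfrac12h_{k+1}(s-t/2).\tag{3.2}
$$

Consider the stopping time $T=\inf\{k:F_k>\alpha+(k+1)\delta\}$. The value $h_k(X_k)$ is defined for all finite $k\le T$. By (3.2), $Y_k=h_{k\wedge T}(X_{k\wedge T})$ is a nonnegative supermartingale with $Y_0\le y_0$. It is therefore almost surely bounded.

On the event $\{T=\infty\}$, however, recurrence gives $Y_k=h_k(0)$ infinitely often, almost surely, and $h_k(0)\to\infty$. Thus $T<\infty$ almost surely, and so $\sup_k(F_k-k\delta)>\alpha$. Let $\alpha\to\infty$ through the integers. ∎

**Theorem 3.5 (Law of the iterated logarithm).** *Let $n\ge2$, let $f:\mathbb R^n\to\mathbb R$ be uniformly quasiconvex with modulus $\phi$, and let $z_0\in\mathbb R^n$.*

**(a)** *For every unit vector $u$,*
$$
\limsup_{|s|\to\infty}\frac{f(z_0+su)\log\log|s|}{s^2}\ge\frac{\sigma(\phi)}2.\tag{3.3}
$$

**(b)** *If $f$ is bounded below, then (3.3) holds with $s\to+\infty$ for all unit vectors $u$ except at most one.*

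**(c)** *Let $u$ be a unit vector, and let $G:[1,\infty)\to(0,\infty)$ be nondecreasing. If $f(z_0+su)\le G(r)$ whenever $r\ge1$ and $|s|\le r$, then $G$ satisfies* (KP).

*Proof.* We may take $z_0=0$. We use the notation of Lemma 3.4.

**(a)** Let $c>0$ be any real number larger than the left side of (3.3). There is a nondecreasing function $\Psi$, equal to $r^2/\log\log r$ for large $r$, and a constant $M$ such that $f(su)\le M+c\Psi(|s|)$ for all $s$. Fix $t,\varepsilon>0$. By Fact 2.1(a), almost surely, for all large $k$,
$$
|X_k|+t/2\le R_k:=(1+\varepsilon)\,t\sqrt{\tfrac12k\log\log k}.
$$
Since $\Psi(R_k)/k\to(1+\varepsilon)^2t^2/2$, we obtain $\limsup F_k/k\le c(1+\varepsilon)^2t^2/2$. Lemma 3.4 then forces $c(1+\varepsilon)^2t^2/2\ge\phi(t)/4$. Letting $\varepsilon\downarrow0$ and taking the supremum over $t$ gives $c\ge\sigma(\phi)/2$.

**(b)** An exceptional vector $u$ satisfies $f(ru)=o(r^2)$ as $r\to+\infty$. By Corollary 3.3(b), two exceptional vectors cannot be linearly independent. By (a), they cannot be opposite.

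**(c)** Take $t=1$, and suppose that the series (2.2) converges for every $c>0$. By Fact 2.1(b), the event
$$
B_j=\Big\{\max_{k\le G(2^j)/\delta}|X_k|\ge2^{j-2}\Big\}
$$
has probability at most $2\exp\big(-\delta4^j/(8G(2^j))\big)$. By the Borel–Cantelli lemma, there is almost surely an integer $J\ge0$ such that no $B_j$ with $j>J$ occurs.

Given $k$, let $j\ge J$ be minimal with $|X_k|+\frac12\le2^j$. Then $F_k\le G(2^j)$. If $j>J$, then $|X_k|>2^{j-1}-\frac12\ge2^{j-2}$, and since $B_j$ does not occur, $G(2^j)<k\delta$. In either case $F_k-k\delta\le G(2^J)$. This contradicts Lemma 3.4. ∎

**Remark 3.6.** Corollary 3.3(a) and Theorem 3.5 put no upper bound on $f$ away from the line. Making $f$ very large in the transversal directions therefore cannot compensate for slow growth along it.

## 4. Sharpness and characterization of the growth bounds

In this section $n\ge2$, and points are written $z=(x,y)\in\mathbb R\times\mathbb R^{n-1}$. Given $z_i=(x_i,y_i)$ and $\lambda\in[0,1]$, we use the abbreviations
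$$
z=\lambda z_1+(1-\lambda)z_2,\quad\ell=\lambda(1-\lambda),\quad a=|x_1-x_2|,\quad b=\|y_1-y_2\|,\quad t=\sqrt{a^2+b^2}.
$$
Both constructions are built from the functions
$$
E_\theta(x,\tau):=e^{\theta x-\theta^2\tau/2},\qquad\omega(t):=2(e^{-t}-1+t).
$$
The ratio $\omega(t)/t^2=2\int_0^1(1-s)e^{-st}ds$ decreases from $1$, and $0\le\omega'(t)\le2t$. Hence $\omega$ is a modulus, $\sigma(\omega)=1$, and
$$
\tfrac12\min\{t,1\}^2\le\omega(t)\le\omega(a)+b^2.\tag{4.1}
$$

**Lemma 4.1 (Exponential inequality).** *For $|\theta|\le1$ and $\tau\in\mathbb R$,*
$$
E_\theta\big(x,\tau-\ell\omega(a)\big)\le\lambda E_\theta(x_1,\tau)+(1-\lambda)E_\theta(x_2,\tau).
$$

*Proof.* The right side equals $E_\theta(x,\tau)e^{\Lambda(d)}$, where $d=\theta(x_1-x_2)$ and $\Lambda(d)=\log(1-\lambda+\lambda e^d)-\lambda d$. We have $\Lambda(0)=\Lambda'(0)=0$ and
$$
\Lambda''(d)=\frac{\ell e^d}{(1-\lambda+\lambda e^d)^2}\ge\ell e^{-|d|}.
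$$
Integrating twice gives $\Lambda(d)\ge\ell\omega(|\theta|a)/2\ge\ell\theta^2\omega(a)/2$. ∎

### 4.1. An extremal function

Let $d\mu(\theta)=d\theta/(\theta\log(1/\theta))$ on $(0,1/e)$. This measure has infinite mass, and $\int\theta^2d\mu\le1$. Set
$$
W(x,\tau)=\int\big(\cosh(\theta x)e^{-\theta^2\tau/2}-1\big)\,d\mu(\theta).
$$

**Theorem 4.2 (Attainment of the constant).** *The equation $\|y\|^2+W(x,f(x,y))=0$ defines a function $f:\mathbb R^n\to[0,\infty)$ with the following properties:*

**(a)** *$f$ is convex and real-analytic;*

**(b)** *$f$ is uniformly quasiconvex with modulus $\omega$;*

**(c)** *$f(x,0)\sim x^2/(2\log\log|x|)$ as $|x|\to\infty$.*

*In particular, equality holds in (3.3) on the first coordinate axis.*

*Proof.* **(a)** The integrand is $O(\theta^2)$, locally uniformly for complex $(x,\tau)$, so $W$ is analytic. It is jointly convex, $W_\tau<0$, and $W(x,0)\ge0$. Since $\mu$ has infinite mass, monotone convergence gives $W(x,\tau)\to-\infty$ as $\tau\to\infty$. So $f$ is well defined and nonnegative, and it is analytic by the implicit function theorem. Its epigraph $\{\|y\|^2+W(x,\tau)\le0\}$ is convex.

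**(b)** We first show that
$$
W(x,\tau)\le0\ \Longrightarrow\ -W_\tau(x,\tau)\le1.\tag{4.2}
$$
Let $H(\theta)$ be the integrand of $W$. It has the sign of $\theta^{-2}\log\cosh(\theta x)-\tau/2$. This expression is nonincreasing in $\theta$, because $\tanh(s)/s$ decreases for $s>0$. Hence $(\theta^2-\theta_*^2)H(\theta)\le0$ on $(0,1/e)$ for some $\theta_*\in[0,1/e]$. Therefore
$$
-2W_\tau=\int\theta^2(H+1)\,d\mu\le\theta_*^2W+1,
$$
which proves (4.2).

Now let $\tau=\max\{f(z_1),f(z_2)\}$ and $\tau_1=\tau-\ell\omega(a)$. Apply Lemma 4.1 with $\pm\theta$, and use the identity $\|y\|^2=\lambda\|y_1\|^2+(1-\lambda)\|y_2\|^2-\ell b^2$. This gives
$$
\|y\|^2+W(x,\tau_1)\le-\ell b^2.
$$
Thus $f(z)\le\tau_1$, and $W(x,\cdot)\le0$ on $[f(z),\tau_1]$. By (4.2),
$$
\ell b^2\le W(x,f(z))-W(x,\tau_1)\le\tau_1-f(z).
$$
By (4.1), $f(z)\le\tau-\ell(\omega(a)+b^2)\le\tau-\ell\omega(t)$.

**(c)** Fix $\beta>0$, let $\tau\to\infty$, and put $m=\sqrt{2\beta\log\log\tau}$. The substitution $\theta=s/\sqrt\tau$ gives $W(m\sqrt\tau,\tau)=W(0,\tau)+I$, where
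$$
I=\int_0^{\sqrt\tau/e}\frac{(\cosh ms-1)\,e^{-s^2/2}}{s\log(\sqrt\tau/s)}\,ds.
$$
We know that $W(0,\tau)\to-\infty$, and
$$
|W(0,\tau)|\le\int\min\{1,\theta^2\tau\}\,d\mu=O(\log\log\tau).
$$
Note also that $e^{ms-s^2/2}=(\log\tau)^\beta e^{-(s-m)^2/2}$.

Let $\beta>1$. Restricting the integral to $[m,m+1]$ gives $I\ge c(\log\tau)^{\beta-1}/(m+1)$ with an absolute constant $c>0$. Hence $W(m\sqrt\tau,\tau)\to+\infty$.

Let $\beta<1$. Use $(\cosh ms-1)/s\le me^{ms}$ and split the integral at $s=\tau^{1/4}$:
$$
I\le4\sqrt{2\pi}\,m(\log\tau)^{\beta-1}+m(\log\tau)^\beta\int_{\tau^{1/4}}^\infty e^{-(s-m)^2/2}ds\longrightarrow0.
$$
Hence $W(m\sqrt\tau,\tau)\to-\infty$.

Since $W$ is even in $x$ and strictly increasing in $|x|$, the solutions of $f(x,0)=\tau$ satisfy $x^2\sim2\tau\log\log\tau$. Inverting this relation proves (c). ∎

### 4.2. Extension from a line

Call $g:\mathbb R\to[0,\infty)$ *steep* if it is continuous, $g(0)=0$, and the minimal slope
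$$
\kappa(r):=\inf\Big\{\frac{g(\epsilon s')-g(\epsilon s)}{s'-s}:\ r\le s<s',\ \epsilon=\pm1\Big\}
$$
is positive for $r>0$ and tends to $\infty$ with $r$. A nonnegative, supercoercive convex function that vanishes exactly at $0$ is steep.

**Theorem 4.3 (Extension).** *Let $g$ be steep and satisfy* (KP). *Then there is an lsc, uniformly quasiconvex function $f:\mathbb R^n\to[0,\infty)$ with $f(x,y)\ge f(x,0)=g(x)$ for all $x,y$. If $g$ is convex, $f$ can be taken convex.*

*Proof.* We construct the sublevel sets of $f$. Each is a long tube, cut off at both ends by paraboloids.

*Step 1: the profile of the tube.* By (2.2), after reflecting $g$ if necessary and multiplying it by a positive constant, we may assume that $\sum_j\exp(-4\cdot4^j/g(2^j))=\infty$. Put
$$
m_j=\max\{1,4^j/g(2^j)\},\qquad\theta_j=4m_j2^{-j},\qquad\tau_j=4^j/m_j\le g(2^j).
$$
Let $\mathcal J=\{j\ge4:m_j\le j\}$. Since $\sum_je^{-4j}<\infty$, we have $\sum_{j\in\mathcal J}e^{-4m_j}=\infty$. On $\mathcal J$ we also have $\theta_j\le1$, $\sum\theta_j\le5/2$ and $\tau_j\to\infty$. Moreover,
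$$
E_{\theta_j}(x,\tau)=\exp\big(4m_j(2^{-j}x-2\tau/\tau_j)\big).\tag{4.3}
$$
In particular,
$$
E_{\theta_j}(x,\tau)\le e^{-4+1/2}<\tfrac12\qquad\text{if }x\le2^j\text{ and }\tau\ge\tau_j-1.\tag{4.4}
$$

For $j\in\mathcal J$, define
$$
\bar v_j=e^{-4m_j}\big(\max\{E_{\theta_j},\tfrac12\}-1\big),\qquad
v_j(x,\tau)=\begin{cases}\bar v_j(x,\tau),&\tau<\tau_j,\\-\frac12e^{-4m_j},&\tau\ge\tau_j,\end{cases}
$$
and let $V=\sum_{j\in\mathcal J}v_j$. By (4.4), $v_j=\bar v_j$ whenever $x\le2^j$.

On each bounded set, $v_j=O(\theta_j)$ as $j\to\infty$, so the series converges locally uniformly. Each $v_j$ is lsc, locally bounded and nonincreasing in $\tau$, and hence so is $V$. By monotone convergence, $V(x,\tau)\to-\infty$ as $\tau\to\infty$. We need three further properties.

**(V1)** *If $g(x)\le\tau$, then $V(x,\tau)\le2$.*

If $x\le0$, every term is nonpositive. Let $x>0$. If $2^j<x$, then $\tau\ge\tau_j$ and $v_j<0$. If $2^j\ge x$, convexity and $\bar v_j(0,0)=0$ give
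$$
v_j(x,\tau)\le\bar v_j(x,0)\le2^{-j}x\,\bar v_j(2^j,0)\le2^{-j}x.
$$
These bounds sum to at most $2$.

**(V2)** *If $g(x)\le\tau'\le\tau''$, then $V(x,\tau')\le V(x,\tau'')+2(\tau''-\tau')$.*

If $2^j<x$, then $v_j(x,\cdot)$ is constant on $[g(x),\infty)$. Otherwise $v_j=\bar v_j$, and $e^{-4m_j}E_{\theta_j}(x,\cdot)\le1$ on $[0,\infty)$. So $v_j(x,\cdot)$ is Lipschitz there with constant $\theta_j^2/2$. These constants sum to less than $2$.

**(V3)** *If $x=\lambda x_1+(1-\lambda)x_2$ and $\tau''\ge\max\{g(x),\,\tau-1,\,\tau-\ell\omega(a)\}$, then*
$$
V(x,\tau'')\le\lambda V(x_1,\tau)+(1-\lambda)V(x_2,\tau).
$$

We argue term by term. If $\tau<\tau_j$, use Lemma 4.1 and $v_j\le\bar v_j$. If $\tau\ge\tau_j$, we must show that $v_j(x,\tau'')=-\frac12e^{-4m_j}$. This holds by definition if $\tau''\ge\tau_j$. Otherwise $g(x)<\tau_j\le g(2^j)$, so $x<2^j$ and (4.4) applies.

*Step 2: the sublevel sets.* Let $R_\pm:[0,\infty)\to[0,\infty)$ be the inverse of $s\mapsto g(\pm s)$. For $\tau>0$, put
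$$
r(\tau)=\tfrac12\min\{R_+(\tau),R_-(\tau)\},\qquad\psi(\tau)=\kappa(r(\tau))\min\{r(\tau),1\}.
$$
The function $\psi$ is positive, nondecreasing and unbounded. For each integer $i\ge0$, the set $\{(x,\tau):\tau>0,\ g(x)\le\tau,\ \psi(\tau)\le i+1\}$ is therefore bounded. Choose $b_i\ge0$ with $b_i\ge3-V$ on this set. Define
$$
\chi(y)=2\|y\|^2+\sum_{i\ge0}b_i\max\{\|y\|^2-i,0\},
$$
where the sum is locally finite. For $\tau\ge0$, let
$$
K_\tau=\big\{(x,y):\ \|y\|^2+x\le R_+(\tau),\ \ \|y\|^2-x\le R_-(\tau),\ \ \chi(y)+V(x,\tau)\le2\big\}.
$$

The sets $K_\tau$ increase with $\tau$ and cover $\mathbb R^n$, and $\{(z,\tau):\tau\ge0,\ z\in K_\tau\}$ is closed. This set is thus the epigraph of an lsc function $f:\mathbb R^n\to[0,\infty)$.

If $(x,y)\in K_\tau$, then $g(x)\le\tau$. If $g(x)\le\tau$, then $(x,0)\in K_\tau$ by (V1). Hence $f(x,y)\ge f(x,0)=g(x)$. For $\tau>0$ we also have
$$
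\|y\|^2\le1+\psi(\tau)\qquad\text{on }K_\tau.\tag{4.5}
$$
Otherwise the term $i=\lfloor\psi(\tau)\rfloor$ would give $\chi(y)\ge b_i\ge3-V(x,\tau)$.

*Step 3: the modulus.* For $t>0$, set $\hat t=\min\{t,1\}$ and $\tau_0(t)=\min_\pm g(\pm\hat t^2/4)>0$. Define
$$
\phi(t)=\frac{\hat t^2}{36}\cdot\frac{\psi(\tau_0(t))}{1+\psi(\tau_0(t))},\qquad\phi(0)=0.
$$
This is a modulus, and $\phi\le\min\{1,\omega\}$ by (4.1). Let $z_1,z_2\in K_\tau$ be distinct, and let $\tau'=\tau-\ell\phi(t)$. We must show that $\tau'\ge0$ and $z\in K_{\tau'}$.

One of the points $z_i$ has norm at least $t/2$, so it satisfies $|x_i|+\|y_i\|^2\ge\hat t^2/4$. Therefore $\tau\ge\tau_0(t)$.

Put $w=\sqrt{1+\psi(\tau)}$ and $\zeta_i=\|y_i\|^2+x_i$. By (4.5), $a\le|\zeta_1-\zeta_2|+2wb$, and so $t\le|\zeta_1-\zeta_2|+3wb$. Thus $|\zeta_1-\zeta_2|\ge t/2$ or $b\ge t/(6w)$. In both cases $|\zeta_1-\zeta_2|+b^2\ge\hat t^2/(36w^2)$. It follows that
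$$
\|y\|^2+x=\lambda\zeta_1+(1-\lambda)\zeta_2-\ell b^2\le R_+(\tau)-\ell\big(|\zeta_1-\zeta_2|+b^2\big)\le R_+(\tau)-d,
$$
where $d=\ell\min\{r(\tau),1\}\,\hat t^2/(36w^2)$. Since $R_+(\tau)-d\ge r(\tau)$,
$$
0<g(R_+(\tau)-d)\le\tau-\kappa(r(\tau))\,d=\tau-\ell\,\frac{\hat t^2}{36}\cdot\frac{\psi(\tau)}{1+\psi(\tau)}\le\tau'.
$$
Hence $\tau'>0$ and $\|y\|^2+x\le R_+(\tau')$. The same argument gives $\|y\|^2-x\le R_-(\tau')$. In particular, $g(x)\le\tau'$.

For the third constraint, let $\tau''=\max\{\tau',\tau-\ell\omega(a)\}$. By (4.1), $\tau''-\tau'\le\ell b^2$. Properties (V2) and (V3) then give
$$
V(x,\tau')\le\lambda V(x_1,\tau)+(1-\lambda)V(x_2,\tau)+2\ell b^2.
$$
Since $\chi-2\|\cdot\|^2$ is convex,
$$
\chi(y)\le\lambda\chi(y_1)+(1-\lambda)\chi(y_2)-2\ell b^2.
$$
Adding these inequalities yields $\chi(y)+V(x,\tau')\le2$. So $z\in K_{\tau'}$, and (1.1) holds.

*Step 4: convexity.* Suppose that $g$ is convex. Then $R_\pm$ are concave. If $x>2^j$ and $\tau\ge g(x)$, then $\tau\ge2^{-j}x\,g(2^j)\ge2^{-j}x\,\tau_j$, and (4.3) gives $E_{\theta_j}(x,\tau)\le e^{-4}$. Consequently, on the epigraph of $g$, each $v_j$ coincides with the jointly convex function $\bar v_j$. The epigraph of $f$ is therefore convex. ∎

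Together with Section 3, this answers the question of the introduction.

**Theorem 4.4 (Characterization of growth on a line).** *Let $n\ge2$.*

**(a)** *Let $g:\mathbb R\to(0,\infty)$ be nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. There is a uniformly quasiconvex $f:\mathbb R^n\to\mathbb R$, bounded below, with $f(\cdot,0)\le g$ if and only if $g$ is supercoercive and satisfies* (KP).

**(b)** *Let $g:\mathbb R\to[0,\infty)$ be convex and vanish exactly at $0$. There is a uniformly quasiconvex $f:\mathbb R^n\to\mathbb R$, bounded below, with $f(\cdot,0)=g$ if and only if $g$ is supercoercive and satisfies* (KP). *In that case $f$ can be taken convex.*

*Proof.* In both parts, necessity follows from Corollary 3.3(a) and Theorem 3.5(c). Sufficiency in (b) is Theorem 4.3. For sufficiency in (a), it is enough to find a steep function $\tilde g\le g$ that satisfies (KP).

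The function $\eta(r)=\inf_{|x|\ge r}g(x)/|x|$, $r>0$, is positive, nondecreasing and unbounded. Hence $g_0(x)=\int_0^{|x|}\eta(r)\,dr$ is steep, and $g_0\le g$.

Let $g_1$ vanish on $[-1,1]$, satisfy $g_1(\pm2^{j+1})=g(\pm2^j)$ for $j\ge0$, and be affine between consecutive nodes. Then $g_1$ is continuous and monotone on each half-line, and $g_1\le g$.

The function $\tilde g=(g_0+g_1)/2$ is steep and lies below $g$. Since $\tilde g(\pm2^{j+1})\ge g(\pm2^j)/2$, it inherits (2.2) from $g$, with $c/8$ in place of $c$. ∎

**Example 4.5.**

**(a)** The bound $x^2/\log\log|x|$, for large $|x|$, satisfies (KP). The bounds $x^2/(\log\log|x|)^{1+\varepsilon}$ with $\varepsilon>0$ and $|x|^q$ with $q<2$ do not.

**(b)** If $g(x)=x^2$ for $x\le0$, then (KP) holds whatever $g$ is on the positive half-line. So the exceptional ray in Theorem 3.5(b) can occur, and $f(ru)/r$ can tend to infinity arbitrarily slowly along it.

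**(c)** Let $r_0=4$ and $r_{i+1}=r_i^{3/2}$. Set $g(x)=r_i^2$ for $r_i\le|x|<r_{i+1}$, and $g=1$ on $(-4,4)$. This function is supercoercive and satisfies (KP), but $g(\pm r)=O(r^{4/3})$ along a sequence of radii. So the upper limit in (3.3) cannot be replaced by a lower limit, even after taking the larger of the values at $\pm s$.

Table 1 collects the results.

| Setting | Slowest possible growth | Reference |
|---|---|---|
| $n=1$ | $r$ | [5] |
| $n\ge2$, one ray | superlinear, and nothing more | Corollary 3.3(a), Example 4.5(b) |
| $n\ge2$, two opposite rays | $\dfrac{\sigma(\phi)\,r^2}{2\log\log r}$, along a sequence | Theorems 3.5 and 4.2 |
| $n\ge2$, two independent rays | $r^2$ | Corollary 3.3(b) |

*Table 1. Growth of uniformly quasiconvex functions that are bounded below. For two rays, the larger of the two values at distance $r$ is meant.*

## 5. Consequences for the high-order proximal-point algorithm

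The local linear rate of [1, Theorem 4.9(a)] assumes that $\phi(t)\ge\rho t^q$ on $[0,1)$ for some $\rho>0$ and $q\in(1,2)$. The area inequality determines the scope of this assumption.

**Corollary 5.1 (Moduli of degree below two).** *Let $f$ be uniformly quasiconvex with modulus $\phi$ on a convex set $C$ that is not contained in a line. Then $\phi(t)=O(t^2)$ as $t\downarrow0$. In particular, the assumption above can hold only if $\dim C\le1$.*

*Proof.* Apply Theorem 3.2 on a nondegenerate triangle $D\subseteq C$, with $\beta=\max_Df$. Since $f$ is real-valued, $A(\alpha)\to0$ as $\alpha\to-\infty$. Fix $\alpha$ with $A(\alpha)\le|D|/2$. For small $t$, (3.1) gives $\phi(t)\le4\pi(\beta-\alpha)t^2/|D|$. ∎

The length of the entry phase, before the local estimates apply, is not quantified in [1, Remark 4.14]. We determine its worst-case order for convex members of the class. Let $C=\mathbb R^n$, let $\bar z$ be the minimizer, and let $N(z^0)$ be the first $k$ with $\|z^k-\bar z\|\le1$.

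**Theorem 5.2 (Length of the entry phase).** *Let $n\ge2$, and fix $p>1$, $\gamma_{\min}$ and $\gamma_{\max}$.*

**(a)** *If $f$ is convex, uniformly quasiconvex and bounded below, then $N(z^0)=o(\|z^0\|)$ as $\|z^0\|\to\infty$.*

**(b)** *For every positive function $\nu(R)=o(R)$, there is such an $f$ with $N((R,0))\ge\nu(R)$ for all large $R$.*

*Proof.* **(a)** By Corollary 3.3(a) and (1.1), the minimizer exists and is unique. Assume that $\bar z=0$ and $f(0)=0$. The function $\eta(R)=\inf_{\|z\|\ge R/2}f(z)/\|z\|$ is positive and nondecreasing, and it tends to infinity by Corollary 3.3(a).

Let $\|z^0\|\le R$, where $R\ge2$. The optimality condition of (HiPPA) reads
$$
\xi:=\gamma_k^{-1}\|z^k-z^{k+1}\|^{p-2}(z^k-z^{k+1})\in\partial f(z^{k+1}).
$$
Since $\langle\xi,z^{k+1}\rangle\ge f(z^{k+1})\ge0$, the norms $\|z^k\|$ are nonincreasing. With $d_k=f(z^k)/R$, the same inequality gives $\|\xi\|\ge d_{k+1}$. Hence
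$$
d_k-d_{k+1}\ge\frac{\langle\xi,z^k-z^{k+1}\rangle}R\ge\frac cR\,d_{k+1}^{\,p/(p-1)},\qquad c=\gamma_{\min}^{1/(p-1)}.
$$
So at most $1+R\,2^{-i/(p-1)}/c$ indices $k$ satisfy $d_k\in[2^i,2^{i+1})$.

Comparison with $z=0$ in (HiPPA) gives $d_1\le R^{p-1}/(p\gamma_{\min})$. Moreover, $d_k\ge\eta(R)/2$ as long as $\|z^k\|>R/2$. Summing over $i$, the iterates enter the ball of radius $R/2$ within
$$
O\big(\log R+R\,\eta(R)^{-1/(p-1)}\big)=o(R)
$$
steps. Summing this bound over dyadic values of $R$ proves (a).

**(b)** Since $(R-1)/\nu(R)\to\infty$, there is a positive, nondecreasing, unbounded function $\eta$ with $(\gamma_{\max}\eta(R))^{1/(p-1)}\le(R-1)/\nu(R)$ for large $R$. Let $g(x)=x^2$ for $x\le0$ and $g(x)=\int_0^x\eta$ for $x>0$. Let $f$ be the convex extension given by Theorem 4.3.

Since $f(x,y)\ge f(x,0)=g(x)$, the iterates starting at $(R,0)$ stay in $[0,R]\times\{0\}$ and move toward the origin. By the optimality condition, each step has length at most $(\gamma_{\max}\eta(R))^{1/(p-1)}$. Covering the distance $R-1$ therefore takes at least $\nu(R)$ steps. ∎

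## 6. Conclusion

We determined the growth that uniform quasiconvexity forces when nothing is assumed about the modulus. For functions on $\mathbb R^n$, $n\ge2$, that are bounded below:

- supercoercivity is automatic, and nothing more can be said about a single ray;
- along every line, the function reaches $(\frac12-o(1))\,\sigma(\phi)\,r^2/\log\log r$ on a sequence of radii, and the constant is attained;
- supercoercivity and the test (KP) characterize both the possible growth bounds on a line and the convex restrictions to a line.

We have not characterized all nonconvex restrictions to a line. For these, Section 3 gives necessary conditions and Theorem 4.3 gives a sufficient one.
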